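# A SHORT PROOF OF UNBIASEDNESS FOR THE COVARIANCE ESTIMATOR OF NONLINEAR DERIVATIVE RETURNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short, self-contained proof of the theorem of Wang et al. (2023) that their simulation estimator of the covariance matrix of derivative returns is unbiased. The setting is theirs: $n\ge 2$ independent and identically distributed replications, each with two conditionally independent outputs. The outputs and their product need only be integrable. The key step is to center one output at its first observation instead of its sample mean. This leaves exactly $n-1$ terms, and an exchange of two replications shows that each has the required expectation. The proof involves no double sum and no computation of a bias.

## 1 INTRODUCTION

Portfolio selection in the mean-variance model of Markowitz (1952) requires the covariance matrix of asset returns. For derivative securities, the return at the investment horizon is a conditional expectation that often has no closed form. Wang et al. (2023) proposed to estimate the covariance matrix from two conditionally independent simulation outputs per scenario. Their main result, Theorem 1, states that this estimator is unbiased.

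Second moments of conditional expectations have been studied in both simulation and sensitivity analysis. Sun et al. (2011) developed an unbiased nested estimator of the variance of a conditional expectation. Janon et al. (2014) analyzed pick-freeze estimators, which express this variance as the covariance of two outputs sharing a scenario. Owen (2013) derived bias corrections for estimators of this type. Goda (2017) constructed several unbiased non-nested estimators, one of which is the diagonal case of the estimator considered here. Zhang and Chen (2026) compared pick-freeze and nested estimators under a common budget.

The proofs of Goda (2017) and Wang et al. (2023) expand a product of two sample means into $n^2$ terms, treat diagonal and off-diagonal terms separately, and then remove the resulting bias. One may instead quote the unbiasedness of the sample covariance, but that only moves the calculation into the quoted result. In this paper, we dispense with the calculation. For $n\ge2$ independent and identically distributed (i.i.d.) replications, under the integrability conditions that the original proof also uses, we write the estimator as an average of $n-1$ terms and show by symmetry that every term is unbiased. The theorem is not new, and the ingredients are classical. Our contribution is the shorter argument.

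Section 2 sets up the problem. Section 3 states the theorem and compares our argument with existing ones, and Section 4 concludes. The complete proof is given in the appendix.

## 2 PROBLEM FORMULATION

Consider $K$ risky assets, and let $X_\tau$ denote the risk factors up to the horizon $\tau$. The return of asset $k$ is
$$r_k(X_\tau)=\mathrm E[Y_k\mid X_\tau],\qquad k=1,\dots,K,$$
where $Y_k$ is the simulated discounted return at maturity. The mean-variance problem requires the matrix $\Sigma_\tau$ with entries $\mathrm{Cov}(r_k(X_\tau),r_l(X_\tau))$.

Fix $k$ and $l$, possibly equal. Given $X_\tau$, let $Y_l'$ have the conditional distribution of $Y_l$ and be independent of $Y_k$. Let $(X_\tau^{(i)},Y_k^{(i)},Y_l'^{(i)})$, $i=1,\dots,n$, be i.i.d. replications of $(X_\tau,Y_k,Y_l')$. To lighten the notation, write
$$A_i=Y_k^{(i)},\qquad B_i=Y_l'^{(i)},$$
with sample means $\bar A$ and $\bar B$. The estimator of Wang et al. (2023) is
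$$\widetilde V_{kl}=\frac1{n-1}\sum_{i=1}^n(A_i-\bar A)(B_i-\bar B).\tag{1}$$

**Assumption 1** The random variables $Y_k$, $Y_l'$ and $Y_kY_l'$ are integrable.

Assumption 1 holds whenever the outputs have finite second moments. It does not restrict the original theorem, whose proof takes the expectation of each of these three variables. Together with independence across replications, it makes every product $A_iB_j$ integrable, so all expectations below are finite.

## 3 A SYMMETRY ARGUMENT

### 3.1 Unbiasedness of the Covariance Estimator

Observe that the value of (1) does not depend on where the $A_i$ are centered. Centering them at $A_1$ removes one term and matches the number of terms to the divisor. This leads to the following theorem, which is Theorem 1 of Wang et al. (2023) and is proved in Section A.1 of the appendix.

**Theorem 1** Under the sampling scheme of Section 2 and Assumption 1, for every $n\ge2$ and any $k,l=1,\dots,K$,
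$$\mathrm E[\widetilde V_{kl}]=\mathrm{Cov}\left(r_k(X_\tau),r_l(X_\tau)\right).$$

### 3.2 Comparison with Existing Proofs

Every proof, including ours, uses the identity $\mathrm E[Y_kY_l']=\mathrm E[r_k(X_\tau)r_l(X_\tau)]$, which follows by conditioning on $X_\tau$. The proofs differ in how they handle the sample means and the divisor $n-1$. We know of three earlier routes.

- **Computing the bias.** Goda (2017) and Wang et al. (2023) evaluate $\mathrm E[\bar A\bar B]$ as a double sum, collect the factor $(n-1)/n$, and rescale. The textbook variant first centers at the true means, derives $\mathrm{Cov}(\bar A,\bar B)=\mathrm{Cov}(A_1,B_1)/n$, and subtracts.

- **Averaging over pairs.** Following Halmos (1946) and Hoeffding (1948), one writes (1) as the average of $(A_i-A_j)(B_i-B_j)/2$, or of $(A_i-A_j)B_i$, over the $n(n-1)$ ordered pairs $i\ne j$. This is the shortest earlier route we know. The work lies in the representation, which requires expanding a sample mean and reducing a double sum.

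- **Updating recursively.** The Helmert decomposition, or equivalently the recursion of Welford (1962), writes the sum in (1) as $n-1$ weighted products of deviations from running means. It requires an induction and the covariance of the running means.

Our proof needs none of these computations. Apart from integrability, it uses two properties of $\bar B$: the deviations from it sum to zero, and it does not depend on the order of the replications. No sample mean is expanded, and the divisor $n-1$ is simply the number of terms.

The individual ideas have precedents. Shifting data by an observed value is a familiar numerical device for computing variances; see Chan et al. (1983). That an antisymmetric function of an exchangeable pair has mean zero is the starting point of Stein (1986). The product $(A_i-A_1)B_i$, to which the proof reduces, has the form of the summand in Goda's three-evaluation estimator $U$, which he bases on Mauntz (2002) and Kucherenko et al. (2011). We have not seen these ideas combined as below, although so elementary an argument may have appeared in teaching material.

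## 4 CONCLUSIONS

We have proved the unbiasedness theorem of Wang et al. (2023) at full strength by one change of center and one exchange of replications. The argument also shows that the estimator is an average of $n-1$ terms that are individually unbiased. The asymptotic propositions of that paper are separate statements, which we neither use nor reprove.

## A APPENDIX

### A.1 Proof of Theorem 1

The deviations $B_i-\bar B$ sum to zero, so we may replace $\bar A$ by $A_1$ in (1):
$$\widetilde V_{kl}=\frac1{n-1}\sum_{i=2}^n(A_i-A_1)(B_i-\bar B).$$
Exchanging replications $1$ and $i$ preserves the joint distribution and reverses the sign of $(A_i-A_1)\bar B$, so this product has mean zero. Each of the $n-1$ terms therefore has expectation
$$\mathrm E[A_iB_i]-\mathrm E[A_1B_i]=\mathrm E[r_k(X_\tau)\,r_l(X_\tau)]-\mathrm E[r_k(X_\tau)]\,\mathrm E[r_l(X_\tau)]=\mathrm{Cov}\left(r_k(X_\tau),r_l(X_\tau)\right),$$
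because $A_i$ and $B_i$ are independent given $X_\tau^{(i)}$, while $A_1$ and $B_i$ are independent. $\blacksquare$
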